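# Identifying Causal Influences over Social Learning Networks under Arbitrary Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who follow the same outside sources with different delays can appear to influence each other when they do not. This paper determines when true influence can still be recovered from public beliefs in the standard log-linear models of social learning. The dependence between private observations is unrestricted, both across agents and across time. Suppose that each agent listens to at most $D$ agents. For every stationary law of the observations and almost every choice of likelihoods, $D+1$ hypotheses, or $D$ binary topics, identify the graph, its weights and all pairwise causal influences. This threshold is exact on every network. The reason is that private updates are likelihood ratios, and wrong weights cannot preserve this property. The paper also gives an estimator with a finite-sample guarantee for each individual sequence of observations. Under a mild support condition, two more hypotheses also identify unknown rates of forgetting and of over- or under-reaction.

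## 1. Introduction

Separating social influence from common exposure is a basic difficulty in the study of networks (Manski, 1993; Shalizi and Thomas, 2011). If one user changes her mind today and her friend follows tomorrow, she may have persuaded him. He may also have read the same article a day later. Both explanations fit the record of opinions, but they predict different outcomes for an intervention on the first user.

Kayaalp and Sayed (2026) define influence in social learning through such interventions. They express it in closed form through the combination weights and the informativeness of the agents, and they estimate it from public beliefs. Their guarantee has two requirements. The weights must be known in advance up to an error $o(M^{-1/2})$, where $M$ is the number of rounds. In addition, the observations of the whole network must be independent over time. Least squares can remove the first requirement (Shumovskaia et al., 2023), but it relies on the second, which excludes the article read a day later.

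This work removes both requirements. In a general linear system that is impossible, because any weights explain the data once the residuals are declared to be the inputs. In social learning, however, the inputs are log-likelihood ratios, and a likelihood ratio has mean one. This identity involves one agent at one time, so confounding cannot disturb it. It gives one equation for each false hypothesis. We show that these equations determine the network, and we find how many are needed.

### 1.1 Contributions

- In Sec. 4, we characterize all networks that explain a given law of public beliefs when confounding is unrestricted.
- In Sec. 5, we prove an exact threshold (Theorem 1). Let $n$ be the number of false hypotheses and $D$ the largest neighborhood size. If $n\ge D$, all causal influences are identified for every stationary law of the observations and almost all likelihoods. If $n\le D-2$, they are almost never identified. If $n=D-1$, identification can fail on an open set of likelihoods.
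- We extend identification to agents whose forgetting factors and reactions to evidence are unknown and heterogeneous (Theorem 2).
- In Sec. 6, we give an estimator and bound its error for each fixed sequence of observations, under a small random perturbation of the likelihoods (Theorem 3). The bound needs no stationarity or mixing, and its constant is polynomial once $n\ge5D$.

### 1.2 Challenges for identification under confounding

**No orthogonality.** Regression and instrumental variables need some observed quantity to be uncorrelated with the private input. Here no such quantity is available.

**Worst-case dependence.** The mean-one equations are nonlinear in the weights and depend on the whole joint law of the observations. Counting equations does not rule out a law under which wrong weights satisfy all of them. We need an obstruction that holds for every law.

**Stability.** Uniqueness alone gives no sample size. The obstruction must grow linearly with the error in the weights.

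## 2. Related Work

**Graph learning from beliefs.** The model is due to Nedić et al. (2017) and Lalitha et al. (2018), and its adaptive form to Bordignon et al. (2021). The closest works are Kayaalp and Sayed (2026) and Shumovskaia et al. (2023), which both assume independence over time. Wai et al. (2016) use several topics and stubborn agents to recover the weights of a DeGroot model.

**Networked time series.** Identifiability results for linear networks restrict the noise or use external excitation (Hayden et al., 2017; Weerts et al., 2018). Geiger et al. (2015) allow at most as many hidden series as observed ones, with independent non-Gaussian innovations or without feedback to the hidden series. Santos et al. (2024) allow spatially correlated noise that is independent over time.

**Influence and homophily.** Shalizi and Thomas (2011) show that contagion and latent homophily cannot in general be separated without further assumptions. Remedies include network instruments (Bramoullé et al., 2009), models of tie formation (McFowland and Shalizi, 2023), low-rank confounders (Paschalidis et al., 2026) and sensitivity bounds (Clark, 2026). Our assumption instead concerns how each agent processes its own evidence.

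**Multiple environments.** Rigobon (2003) and Rothenhäusler et al. (2015) identify linear systems from unknown changes between environments, provided that the contribution of the confounders stays fixed. Our false hypotheses play a similar role, but the confounding may differ arbitrarily between topics. Augenblick and Rabin (2021) use consequences of Bayes's rule to test individual belief streams.

**Tools.** It is classical that a Bernoulli law has no fractional convolution powers; see Jørgensen (1987) and Letac et al. (2002) for the general question. Lemma 2 is a quantitative form of this fact. The dimension count in Lemma 3 is standard (Sontag, 2002; Amir et al., 2023). Theorem 3 is a smoothed analysis in the sense of Spielman and Teng (2004).

**Notation.** The $k$-th basis vector is $e_k$, the all-ones vector is $\mathbf 1$, and $\mathbb I\{\cdot\}$ is an indicator. Matrix norms are induced norms. "Almost every" refers to Lebesgue measure, denoted by $\operatorname{Leb}$.

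## 3. Social Learning

### 3.1 Problem setting

A network of $K\ge3$ agents discusses a *topic*, which is a set of $H$ hypotheses containing a true one, $\theta^\circ$. At time $i$, agent $k$ receives a private observation $\xi_{k,i}$. Its likelihoods $L_k(\cdot\mid\theta)$ are positive probability densities with respect to a common measure. Its log-likelihood ratio (LLR) and informativeness are

$$x_{k,i}(\theta)\triangleq\log\frac{L_k(\xi_{k,i}\mid\theta^\circ)}{L_k(\xi_{k,i}\mid\theta)},\qquad d_k(\theta)\triangleq\mathbb E\,x_{k,i}(\theta).$$

Whenever $\xi_{k,i}$ has marginal density $L_k(\cdot\mid\theta^\circ)$,

$$\mathbb E\,e^{-x_{k,i}(\theta)}=1.\tag{1}$$

The same network may discuss several topics, each with its own observations. We list the false hypotheses of all topics as $\theta_1,\dots,\theta_n$ and suppress the topic index. One topic gives $n=H-1$, and each binary topic contributes one false hypothesis.

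The observations are exogenous: they do not respond to beliefs, to interventions, or to the likelihoods of false hypotheses. Their dependence across agents, times and topics is unrestricted.

### 3.2 Network topology

Agent $k$ gives weight $a_{\ell k}\ge0$ to agent $\ell$. The columns $a_k$ of $A=[a_{\ell k}]$ sum to one. The graph is strongly connected and has a self-loop, so $A$ is primitive and has a positive Perron vector $v=Av$.

Each neighborhood $\mathcal N_k=\{\ell:a_{\ell k}>0\}$, which may contain $k$, has at most $D\le K$ elements. We write $\mathcal A_D$ for the probability vectors in $\mathbb R^K$ with at most $D$ nonzero entries. Since $A$ and the law of the observations are both arbitrary, they may be determined by the same latent traits.

### 3.3 Learning strategy

Each agent forms a public belief $\psi_{k,i}$ and then a private belief $\mu_{k,i}$:

$$\psi_{k,i}(\theta)\propto L_k^{\beta}(\xi_{k,i}\mid\theta)\,\mu_{k,i-1}^{1-\delta}(\theta),\qquad \mu_{k,i}(\theta)\propto\prod_{\ell}\psi_{\ell,i}^{a_{\ell k}}(\theta).$$

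Here $\beta>0$ and $0\le\delta<1$. Non-Bayesian social learning (NBSL) has $\delta=0$ and $\beta=1$, while adaptive social learning (ASL) has $\delta>0$. Set

$$y_{k,i}(\theta)\triangleq\frac1\beta\log\frac{\psi_{k,i}(\theta^\circ)}{\psi_{k,i}(\theta)},\qquad B\triangleq(1-\delta)A.$$

Stacking the agents and omitting $\theta$ gives

$$y_i=B^\top y_{i-1}+x_i.\tag{2}$$

The analyst sees the public beliefs and knows $D$, $\delta$, $\beta$ and the true hypotheses, as for questions that have since been resolved. The graph, weights, likelihoods and observations are unknown. Sec. 5.3 treats unknown $\delta$ and $\beta$.

We measure the memory of the network by

$$T\triangleq\sum_{s\ge0}\rho_s,\qquad \rho_s\triangleq\max\{\|B^su\|_1:\mathbf 1^\top u=0,\ \|u\|_1=1\}.$$

The sequence $\rho_s$ is nonincreasing and submultiplicative. Primitivity gives $T<\infty$, and $T\le1/\delta$ for ASL.

### 3.4 Generic likelihoods

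Some likelihoods must be excluded. If all agents have the same observations and likelihoods, their beliefs can coincide and reveal nothing about $A$. One scalar perturbation for each agent and false hypothesis removes all such coincidences.

Fix arbitrary baseline likelihoods $L^0_\ell(\cdot\mid\theta_j)$. Fix arbitrary events $E_{\ell j}$ whose probabilities $p_{\ell j}$ under these likelihoods lie in $(0,1)$. For $\tau\in\mathbb R^{K\times n}$, let

$$L_\ell(\xi\mid\theta_j)=L^0_\ell(\xi\mid\theta_j)\,\frac{\exp(\tau_{\ell j}\,\mathbb I\{\xi\in E_{\ell j}\})}{1-p_{\ell j}+p_{\ell j}e^{\tau_{\ell j}}}.\tag{3}$$

Only the likelihoods of false hypotheses change, so the observations are unaffected. The analyst knows neither $\tau$ nor the events.

**Assumption 1 (Steady state).** The joint observation process is stationary, and $\xi_{k,i}$ has density $L_k(\cdot\mid\theta^\circ)$. The baseline LLRs have finite exponential moments of all orders. Whenever $\mathbf 1^\top u=0$,

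$$u^\top y_i=\sum_{s\ge0}(B^su)^\top x_{i-s}.\tag{4}$$

Equation (4) says that the differences between agents have forgotten the initial beliefs. The moment condition covers bounded LLRs and Gaussian mean shifts. Theorem 3 does not use Assumption 1.

## 4. Causal Effects under Confounding

We use the definition of Kayaalp and Sayed (2026). Fix a topic and hold the belief of agent $m$ at a positive vector $\mu_m$. Write $\varphi(\theta)=\log(\mu_m(\theta^\circ)/\mu_m(\theta))$. Let $\lambda_k(\theta)$ and $\widetilde\lambda_k(\theta)$ be the limits of $\mathbb E\log(\mu_{k,i}(\theta^\circ)/\mu_{k,i}(\theta))$ without and with this intervention. The causal influence of $m$ on $k$ is

$$C_{m\to k}\triangleq g(\lambda_k)-g(\widetilde\lambda_k),\qquad g(\lambda)\triangleq\Big(1+\sum_{\theta\ne\theta^\circ}e^{-\lambda(\theta)}\Big)^{-1}.$$

Taking expectations in the intervened recursion gives, for each false hypothesis and all $k\ne m$,

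$$\widetilde\lambda_k=a_k^\top f,\qquad f_k=(1-\delta)\widetilde\lambda_k+\beta d_k,\qquad f_m=\varphi.\tag{5}$$

Let $R$ be $A$ without row and column $m$, and let $r=(a_{mk})_{k\ne m}$. Then

$$\widetilde\lambda_{-m}=\big(I-(1-\delta)R^\top\big)^{-1}\big(\varphi\,r+\beta R^\top d_{-m}\big).\tag{6}$$

For $\delta>0$, the vector $\lambda$ solves (5) with no agent held fixed. For $\delta=0$, we have $g(\lambda_k)=1$ provided that $d(\theta)\ne0$ for all false $\theta$. These formulas involve only expectations, so they remain valid under any dependence. What confounding threatens is the recovery of $A$ and $d$.

**Definition 1 (Compatibility).** A left-stochastic matrix $A'$ is *compatible* if some model with this matrix, and the same $\delta$, $\beta$ and true hypotheses, produces the same law of public beliefs. That model may use any observation spaces, likelihoods and random initial beliefs. Its observations may have any joint law whose marginals are its likelihoods under the truth.

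For a candidate column $a$ with $\mathbf 1^\top a=1$, define the *residual* and the *score*

$$x^a_{k,i}\triangleq y_{k,i}-(1-\delta)a^\top y_{i-1},\qquad S_{k,j}(a)\triangleq\log\mathbb E\,e^{-x^a_{k,i}(\theta_j)}.\tag{7}$$

**Proposition 1 (Compatible networks).** *Under Assumption 1, $A'$ is compatible if and only if $S_{k,j}(a'_k)=0$ for all $k$ and $j$. In every corresponding model, agent $k$ has informativeness $\mathbb E\,x^{a'_k}_{k,i}(\theta_j)$.*

*Proof.* By (2), the LLRs of a model with matrix $A'$ are the residuals $x_{k,i}^{a'_k}$, which are functions of the public beliefs. Identity (1) gives necessity, and the claim about informativeness follows too.

Conversely, suppose that the scores vanish. On each topic, let agent $k$ observe the vector $z$ of its residuals. By (4), the law $Q$ of this vector does not depend on time. Take the densities $L'_k(z\mid\theta^\circ)=1$ and $L'_k(z\mid\theta_j)=e^{-z_j}$ with respect to $Q$. They integrate to one, and their LLRs are the residuals. From the same initial beliefs, this model reproduces the public beliefs. ∎

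## 5. Theoretical Results

### 5.1 The score of a wrong candidate

Fix $k$ and $a$, and put $u=(1-\delta)(a_k-a)$. By (2) and (4),

$$x^a_{k,i}=x_{k,i}+u^\top y_{i-1}=\sum_{s\ge0}h_s^\top x_{i-s},\qquad h_0=e_k,\quad h_s=B^{s-1}u\ \ (s\ge1).\tag{8}$$

Let $c=\sum_sh_s$. The entry $c_\ell$ is the total weight that the residual places on observations of agent $\ell$. Since $\mathbf 1^\top u=0$,

$$\mathbf 1^\top c=1,\qquad (I-B)c=e_k-(1-\delta)a.\tag{9}$$

The true column has $c=e_k$. The first lemma shows that a wrong column gives some agent a total weight that is negative or strictly between zero and one. Define

$$\mathcal J\triangleq\{0\}\cup[1,\infty),\qquad \Gamma\triangleq\max_\ell\sum_ka_{\ell k},\qquad K_*\triangleq\min\Big\{K,\frac{12D\Gamma}{\delta^2}\Big\},$$

$$\gamma\triangleq\frac{\min\{1-\delta,\ 1-(1-\delta)\max_ma_{mm}\}}{8K_*},$$

with $K_*=K$ when $\delta=0$. Strong connectivity gives $\gamma>0$.

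**Lemma 1 (Separation).** *Every $a\in\mathcal A_D$ satisfies $\max_\ell\operatorname{dist}(c_\ell,\mathcal J)\ge\gamma\|a-a_k\|_1$.*

*Proof.* See Appendix A. ∎

Now vary a single perturbation $\tau_{\ell j}$, and write $p=p_{\ell j}$. By (3) and (8),

$$e^{-x^a_{k,i}(\theta_j)}=V\,e^{\tau_{\ell j}Z}\,(1-p+pe^{\tau_{\ell j}})^{-c_\ell},\qquad Z\triangleq\sum_{s\ge0}[h_s]_\ell\,\mathbb I\{\xi_{\ell,i-s}\in E_{\ell j}\},$$

where $V>0$ is the value at $\tau_{\ell j}=0$. The variable $Z$ is bounded. In terms of $t=\tau_{\ell j}+\log\frac p{1-p}$, we obtain

$$\boxed{S_{k,j}(a)=\log\int e^{tz}\,\nu(dz)-c_\ell\log(1+e^t)}\tag{10}$$

where

$$\nu(dz)=(1-p)^{-c_\ell}\,\mathbb E\Big[V\Big(\frac{1-p}{p}\Big)^Z;\,Z\in dz\Big].$$

This is a finite positive measure, equivalent to the law of $Z$.

All the confounding is contained in $\nu$, while $c_\ell$ depends only on the network and the candidate. For the score to vanish for all $t$, the function $(1+e^t)^{c_\ell}$ would have to be the Laplace transform of a positive measure. The next lemma excludes this, even approximately, with a bound that does not depend on $\nu$.

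**Lemma 2 (Fractional powers).** *Let $\nu$ be a nonzero finite positive measure with compact support. Let $c\in\mathbb R$ satisfy $\omega\triangleq\operatorname{dist}(c,\mathcal J)>0$, and set*

$$S(t)=\log\int e^{tz}\nu(dz)-c\log(1+e^t).$$

*Let $\mathcal I$ be a closed interval of length at most one on which $e^t/(1+e^t)^2\ge\bar p>0$. Then, for all $\epsilon>0$,*

$$\operatorname{Leb}\{t\in\mathcal I:|S(t)|\le\epsilon\}\le42\Big(\frac{\epsilon}{\omega\bar p^{\,2}}\Big)^{1/4}.$$

*Proof.* See Appendix B. ∎

### 5.2 The identification threshold

**Theorem 1 (Exact threshold).** *Fix any network as in Sec. 3.2, any $\delta\in[0,1)$ and any $\beta>0$. In (i) and (ii), also fix any law of the observations, baseline likelihoods and events that satisfy Assumption 1.*

*(i) If $n\ge D$, then for almost every $\tau$ and every $k$, the column $a_k$ is the only common zero of $S_{k,1},\dots,S_{k,n}$ in $\mathcal A_D$. Hence $A$ is the only compatible matrix with columns in $\mathcal A_D$. The law of the public beliefs determines the graph, the weights, the informativeness and every $C_{m\to k}$.*

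*(ii) If $n\le|\mathcal N_k|-2$ for some $k$, then for almost every $\tau$ there is a manifold of compatible matrices through $A$, of dimension $|\mathcal N_k|-1-n$. All have the same graph as $A$. Each of them other than $A$ changes some causal influence.*

*(iii) If $n=|\mathcal N_k|-1$ for some $k$, then there are a model satisfying Assumption 1, with observations independent across agents and time, and a nonempty open set of $\tau$ with the following property. A second compatible matrix has the same graph as $A$ and changes some causal influence.*

*Proof.* See Appendix C. ∎

Here "changes some causal influence" means that $C_{m\to\ell}$ differs for some pair $m\ne\ell$ and some intervention. Taking $D=\max_k|\mathcal N_k|$, identification holds for every law and almost every $\tau$ exactly when $n\ge D$. For a single topic, the condition is

$$\boxed{H\ge D+1}$$

**Remark 1 (Role of the graph).** The threshold does not depend on $K$. Part (i) does not require the graph, and parts (ii) and (iii) apply even when the graph is known. In particular, one stationary binary topic does not suffice once an agent has three neighbors. Influence estimates in that setting need further assumptions, such as independence over time.

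### 5.3 Unknown behavioral parameters

Suppose now that agent $k$ has its own unknown $\delta_k\in(0,1)$ and $\beta_k>0$. The unscaled public log-belief ratios obey

$$\Lambda_i=B^\top\Lambda_{i-1}+\operatorname{diag}(\beta_1,\dots,\beta_K)\,x_i,$$

where $B$ has columns $b_k=(1-\delta_k)a_k$. In Assumption 1, replace (4) by the requirement that $\Lambda_i$ be the stationary solution.

**Theorem 2 (Unknown reactions).** *Suppose that, for each $\ell$ and $j$, every finite binary pattern has positive probability in the process $(\mathbb I\{\xi_{\ell,i}\in E_{\ell j}\})_i$. If $n\ge D+2$, then for almost every $\tau$ the law of the public beliefs determines $A$, $d$ and all $\delta_k$ and $\beta_k$, among models with neighborhoods of size at most $D$.*

*Proof.* See Appendix D. ∎

The added condition concerns one agent at a time. It allows one agent's observations to be exact delayed copies of another's.

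## 6. Causal Discovery from Confounded Data

Suppose that beliefs are recorded at times $0,\dots,2M$. The estimator selects the weights whose residuals come closest to satisfying (1).

**Algorithm 1: Calibrated Causality Learning**

1. **Input:** the public beliefs, the true hypotheses, and $D,\delta,\beta$.
2. For each agent $k$, form the empirical scores
$$\widehat S_{k,j}(a)=\log\frac1M\sum_{i=M+1}^{2M}e^{-x^a_{k,i}(\theta_j)}.$$
3. Choose $\widehat a_k\in\arg\min_{a\in\mathcal A_D}\max_j|\widehat S_{k,j}(a)|$.
4. Set $\widehat d_k(\theta_j)=\frac1M\sum_{i=M+1}^{2M}x^{\widehat a_k}_{k,i}(\theta_j)$.
5. **Output:** $\widehat C_{m\to k}$, computed from $\widehat A$ and $\widehat d$ as in Sec. 4, with $g(\lambda_k)=1$ if $\delta=0$.

The error will be controlled by the *calibration error*

$$\varepsilon_k\triangleq\max_j\bigg|\log\frac1M\sum_{i=M+1}^{2M}\frac{L_k(\xi_{k,i}\mid\theta_j)}{L_k(\xi_{k,i}\mid\theta^\circ)}\bigg|.$$

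This quantity involves only the observations of agent $k$.

**Corollary 1 (Consistency at the threshold).** *In Theorem 1(i), suppose that the observations are also ergodic. For almost every $\tau$, almost surely, $\widehat a_k\to a_k$ and $\|\widehat a_k-a_k\|_1=O(\varepsilon_k)$ as $M\to\infty$.*

*Proof.* See Appendix F. ∎

Lemma 2 uses only the positivity of $\nu$, so it also applies to empirical measures. This gives a finite-sample guarantee that needs no probabilistic model of the observations.

**Theorem 3 (Individual sequences).** *Let $n>4D$, $\alpha\in(0,1)$, $\sigma\in(0,\frac12]$ and $X\ge1$. Fix any observations at times $1,\dots,2M$ whose baseline LLRs are at most $X-\frac12$ in absolute value. Let the $\tau_{\ell j}$ be independent and uniform on $[-\sigma,\sigma]$. Suppose that the entries of each $y_0(\theta_j)$, which may depend on $\tau$, differ by at most $2TX$. Put $\bar p=\frac12\min_{\ell,j}p_{\ell j}(1-p_{\ell j})$ and*

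$$\kappa_0=10^{-6}\gamma\,\bar p^{\,2}\sigma^4,\qquad \Xi=\frac{K\log_2(4M)}{\alpha}\Big(\frac{5KTX}{\kappa_0}\Big)^D,\qquad \kappa=\kappa_0\,\Xi^{-4/(n-4D)}.$$

*If $M\ge2T^2X/\kappa$, then with probability at least $1-\alpha$ over $\tau$,*

$$\max_j|\widehat S_{k,j}(a)|\ge\kappa\|a-a_k\|_1\tag{11}$$

*for all $k$ and all $a\in\mathcal A_D$ with $\|a-a_k\|_1\ge1/M$. Consequently, for all $k$,*

$$\boxed{\|\widehat a_k-a_k\|_1\le\max\{1/M,\ \varepsilon_k/\kappa\}}$$

*Proof.* See Appendix E. ∎

For $n\ge5D$, the factor $1/\kappa$ is bounded by a polynomial of fixed degree in $K,T,X,1/\gamma,1/\bar p,1/\sigma,1/\alpha$ and $\log(4M)$. For $n\ge4D+\log\Xi$, we have $\kappa\ge e^{-4}\kappa_0$. The observations may be chosen by an adversary who knows the network, the baseline likelihoods and the events, but not $\tau$.

To pass to causal influences, let $W=1/\delta$ if $\delta>0$. If $\delta=0$, let $W$ be the maximum over $m$ of $\|(I-R^\top)^{-1}\|_\infty$.

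**Corollary 2 (Causal influence estimation).** *Let the observations be random and independent of $\tau$, and let the conditions of Theorem 3 hold almost surely. Suppose that, on each topic, each agent's own observations are i.i.d. with density $L_k(\cdot\mid\theta^\circ)$. Different agents may be dependent in any way and at any lags. If*

$$\eta_M\triangleq e^X\sqrt{\frac{2\log(4Kn/\alpha)}{M}}\le\frac{\kappa}{2W},$$

*then with probability at least $1-2\alpha$, for all $m\ne k$ and all interventions,*

$$|\widehat C_{m\to k}-C_{m\to k}|\le4W\big(\|\varphi\|_\infty+\beta X(W+3T)\big)\frac{\eta_M}{\kappa}.$$

*Proof.* See Appendix F. ∎

Consider ASL with $D,\Gamma,\delta,\beta,X,\sigma,\bar p$ and $\|\varphi\|_\infty$ fixed. Then $n$ of order $\log(K/\alpha)+\log\log(4M)$ suffices for an error $O\big(\sqrt{\log(Kn/\alpha)/M}\big)$, with a constant that does not depend on $K$.

**Remark 2 (Drift).** The initial beliefs in Theorem 3 may depend on $\tau$. Its $n$ binary topics can therefore be $n$ known successive epochs of a single binary discussion, with freshly perturbed likelihoods in each epoch. If the discussion starts from uniform beliefs, the condition on $y_0$ holds in every epoch by (2).

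**Remark 3 (Misspecification).** Theorem 3 does not require the likelihoods to describe the data correctly. Any mismatch enters only through $\varepsilon_k$. If each recorded $y_{k,i}$ has an error of at most $\eta$, every score changes by at most $2\eta$. The bound then holds with $\varepsilon_k+4\eta$ in place of $\varepsilon_k$.

**Remark 4 (Hidden agents).** Suppose that only some agents, including $k$, are monitored, and restrict the candidates to them. The bound is unchanged if all of $\mathcal N_k$ is monitored. If hidden neighbors carry total weight $\eta\ge1/(2M)$, then (11) makes the objective at least $2\kappa\eta$. Thus, when $\varepsilon_k$ is small, a hidden peer can be distinguished from a hidden common source.

**Remark 5 (Computation).** The objective is $2TX$-Lipschitz in the $\ell_1$ norm. A grid of $O(KTX/\eta)^D$ candidates minimizes it to within $\eta$, which adds $\eta$ to $\varepsilon_k$. The running time is polynomial for fixed $D$.

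## 7. Conclusion

In log-linear social learning, public beliefs can separate influence from common exposure without any restriction on the dependence between observations. The number of false hypotheses must reach the largest neighborhood size, and this is enough for almost all likelihoods. With a constant factor more, the weights can be recovered stably from each individual sequence.

Exact identification relies on log-linear pooling, exogenous observations, a known bound on neighborhood sizes, and agents who know the marginal law of their own evidence. The constants are conservative, and the search is exponential in $D$. Faster algorithms and other pooling rules remain open.

## Appendix A. Proof of Lemma 1

Let $\omega=\max_\ell\operatorname{dist}(c_\ell,\mathcal J)$. Since $\gamma\|a-a_k\|_1\le1/(4K_*)$, we may assume $\omega<1/(4K_*)$. Each entry of $c$ is then either *small*, with $|c_\ell|\le\omega$, or *large*, with $c_\ell\ge1-\omega>3/4$. We claim that some $m$ satisfies

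$$\|(I-B)(c-e_m)\|_1\le4K_*\omega.\tag{12}$$

Suppose first that $K_*=K$. The small entries have total absolute value at most $K\omega<1/4$. Since $\mathbf 1^\top c=1$, exactly one entry $c_m$ is large, and $\|c-e_m\|_1\le2K\omega$. Now (12) follows from $\|I-B\|_1\le2$.

Suppose next that $K_*=12D\Gamma/\delta^2$. By (9), $\|c\|_1\le2/\delta$, so the number $N$ of large entries satisfies $N+1\le4/\delta$. Let $c^L$ be $c$ with its small entries set to zero, and put

$$z=(I-B)(c-c^L)=e_k-(1-\delta)a-(I-B)c^L.$$

The first expression gives $\|z\|_\infty\le2\Gamma\omega$, since $\Gamma\ge1$. The second shows that $z$ has at most $(N+1)(D+1)\le8D/\delta$ nonzero entries. Hence $\|z\|_1\le\frac43\delta K_*\omega$.

Moreover, $\mathbf 1^\top z=\delta(1-\mathbf 1^\top c^L)$, so $|1-\mathbf 1^\top c^L|\le\frac43K_*\omega<\frac13$. Again exactly one entry $c_m$ is large. The left side of (12) is at most $\|z\|_1+2|c_m-1|\le4K_*\omega$, which proves the claim.

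By (9),

$$(I-B)(c-e_m)=e_k-e_m+(1-\delta)(a_m-a).$$

If $m=k$, this vector has norm $(1-\delta)\|a-a_k\|_1$. If $m\ne k$, its $m$-th entry has absolute value at least $1-(1-\delta)a_{mm}$. In both cases its norm is at least $4K_*\gamma\|a-a_k\|_1$, because $\|a-a_k\|_1\le2$. Comparing with (12) proves the lemma. ∎

## Appendix B. Proof of Lemma 2

Write $q(t)=e^t/(1+e^t)$, so that $q'=q(1-q)\ge\bar p$ on $\mathcal I$. We may assume $\epsilon\le\omega\bar p^{\,2}$, since otherwise the bound exceeds one. We use the fact that a compact set of measure $Ns>0$ contains $N+1$ points with successive gaps at least $s$.

**Case $c<0$.** Log-Laplace transforms are convex, so $S''\ge|c|q'\ge\omega\bar p$. Suppose that the set in question has measure $2s>0$, and choose three of its points with gaps at least $s$. The second divided difference of $S$ at these points is at least $\omega\bar p/2$ and at most $2\epsilon/s^2$. Thus

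$$2s\le4\Big(\frac{\epsilon}{\omega\bar p}\Big)^{1/2}\le4\Big(\frac{\epsilon}{\omega\bar p^{\,2}}\Big)^{1/4}.$$

**Case $0<c<1$.** The function $S(-t)$ has the same form as $S(t)$, with $z$ replaced by $c-z$. Splitting $\mathcal I$ at zero, it suffices to prove the bound with constant $21$ for $\mathcal I\subset(-\infty,0]$.

Put $F(t)=\int e^{tz}\nu(dz)$ and $G(t)=(1+e^t)^c$. On $\mathcal I$ we have $G\le2$. Since $\epsilon\le1/32$, the inequality $|S|\le\epsilon$ implies $|F-G|\le3\epsilon$.

*Step 1: $G''$ is strictly log-concave.* With $x=e^t\le1$,

$$G''=c\,x(1+cx)(1+x)^{c-2}\ge c\,q'.$$

Let $\Psi=\log G''$. Differentiating in $t$ gives

$$\Psi'=1+\frac{cx}{1+cx}-\frac{(2-c)x}{1+x}\in[0,1],\qquad -\Psi''=(1-c)\,q'\Big(1+\frac{1-cx^2}{(1+cx)^2}\Big).$$

Hence $(1-c)q'\le-\Psi''\le2(1-c)q'$.

*Step 2: a differential operator separates $F$ from $G$.* Let $t_*$ be the midpoint of $\mathcal I$, and let $z_*=\Psi'(t_*)\in[0,1]$. For $t\in\mathcal I$, we have $|q(t)-q(t_*)|\le1/8$. Since $|(\log q')'|\le1$, we also have

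$$|q(t)-q(t_*)|\le(e^{1/2}-1)q'(t)\le q'(t).$$

Therefore

$$(\Psi'-z_*)^2\le4(1-c)^2\big(q(t)-q(t_*)\big)^2\le\tfrac12(1-c)q'.$$

Define $\mathcal L=\partial^2(\partial-z_*)^2$, where $\partial=d/dt$. Using $\omega\le2c(1-c)$,

$$\mathcal LG=G''\big((\Psi'-z_*)^2+\Psi''\big)\le-\tfrac12c(1-c)\bar p^{\,2}\le-\tfrac14\omega\bar p^{\,2}.$$

On the other hand, $\mathcal LF=\int z^2(z-z_*)^2e^{tz}\nu(dz)\ge0$. Thus

$$\mathcal L(F-G)\ge\tfrac14\omega\bar p^{\,2}\quad\text{on }\mathcal I.\tag{13}$$

*Step 3: interpolation.* Suppose that the set in question has measure $4s>0$. Choose points $t_0<\dots<t_4$ in it with gaps at least $s$. Let $P$ be the polynomial of degree at most four that agrees with $F-G$ at these points.

A monic quartic with roots in $\mathcal I$ has second, third and fourth derivatives bounded on $\mathcal I$ by $12$, $24$ and $24$. Its image under $\mathcal L=\partial^4-2z_*\partial^3+z_*^2\partial^2$ is therefore bounded by $84$. Lagrange's formula gives

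$$|\mathcal LP|\le84\cdot3\epsilon\sum_{i=0}^4\frac1{i!\,(4-i)!\,s^4}=\frac{168\,\epsilon}{s^4}.$$

The function $F-G-P$ has five zeros. Since $(\partial-z)f=e^{zt}(e^{-zt}f)'$, four applications of Rolle's theorem give a point of $\mathcal I$ where $\mathcal L(F-G)=\mathcal LP$. By (13), $s^4\le672\,\epsilon/(\omega\bar p^{\,2})$. Finally, $4\cdot672^{1/4}<21$. ∎

## Appendix C. Proof of Theorem 1

Let $\tau^j\in\mathbb R^K$ be the $j$-th column of $\tau$. The score $S_{k,j}$ depends on $\tau$ only through $\tau^j$.

By Jensen's inequality and stationarity, absolutely summable combinations of the LLRs have exponential moments of all orders. By (3) and (8), $S_{k,j}$ is therefore finite and real analytic in $(a,\tau^j)$ on $\{\mathbf 1^\top a=1\}\times\mathbb R^K$.

### C.1 Part (i)

**Lemma 3 (Dimension count).** *Let $\Omega\subset\mathbb R^N$ be open, and let $S_1,\dots,S_n$ be real analytic on $\Omega\times\mathbb R^K$, with $n>N$. For almost every $(\tau^1,\dots,\tau^n)$, every solution $a\in\Omega$ of*

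$$S_j(a,\tau^j)=0,\qquad j=1,\dots,n,$$

*satisfies $S_j(a,\cdot)\equiv0$ for some $j$.*

*Proof.* Consider a solution $(a,\tau)$ for which no $S_j(a,\cdot)$ vanishes identically. For each $j$, some derivative in $\tau^j$ is nonzero at this point. Taking one of minimal order, we find a derivative $F_j$ of $S_j$, possibly $S_j$ itself, with $F_j=0$ and $\nabla_{\tau^j}F_j\ne0$ there.

For a fixed choice of $F_1,\dots,F_n$, these conditions define a smooth manifold of dimension $N+nK-n<nK$, because the Jacobian in $\tau$ is block diagonal of rank $n$. Its projection onto the $\tau$ coordinates has measure zero. There are only countably many choices of derivatives. ∎

The set $\mathcal A_D$ is a finite union of simplices of dimension $D-1$. Apply Lemma 3 on the affine hull of each simplex. If $a\in\mathcal A_D$ and $a\ne a_k$, Lemma 1 gives an $\ell$ with $c_\ell\notin\mathcal J$. By (10) and Lemma 2, none of the scores of $a$ vanishes identically in $\tau^j$.

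Hence, for almost every $\tau$, no such $a$ is a common zero. The true column is a common zero by (1). Proposition 1 completes the proof of (i).

### C.2 Compatible matrices in part (ii)

We now regard the scores as functions $S_j(u)$ of $u=(1-\delta)(a_k-a)$, so that $S_j(0)=0$. For $u\perp\mathbf 1$, put $w(u)=\sum_{s\ge0}B^su$. Then

$$c=e_k+w(u),\qquad \mathbf 1^\top w(u)=0,\qquad (I-B)w(u)=u.$$

**Lemma 4 (Rank).** *Let $U$ be a subspace of $\mathbf 1^\perp$. For almost every $\tau$, the derivative of $(S_1,\dots,S_n)$ at $u=0$, restricted to $U$, has rank $\min\{n,\dim U\}$.*

*Proof.* Fix $u\in U\setminus\{0\}$. Since $w=w(u)$ is nonzero and sums to zero, $w_\ell\ne0$ for some $\ell\ne k$. For small $\epsilon>0$, the candidate corresponding to $\epsilon u$ has $\operatorname{dist}(c_\ell,\mathcal J)=\epsilon|w_\ell|$.

Let $\tau_{\ell j}$ range over a unit interval, with the other coordinates fixed, and let $\eta>0$. Wherever the derivative of $S_j$ in direction $u$ vanishes, we have $|S_j(\epsilon u)|\le\eta\epsilon$ for all small $\epsilon$. By Lemma 2 and Fatou's lemma, the set of such $\tau_{\ell j}$ has measure $O(\eta^{1/4})$. Since $\eta$ is arbitrary, this set is null.

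Now choose $\tau^1,\tau^2,\dots$ successively. As long as the earlier derivatives have a common nonzero kernel vector in $U$, the next derivative is nonzero on that vector for almost every choice. The rank then increases by one. Fubini's theorem finishes the proof. ∎

Let $U$ consist of the vectors supported on $\mathcal N_k$ that sum to zero. If $n<\dim U=|\mathcal N_k|-1$, Lemma 4 and the implicit function theorem give a manifold of common zeros through $u=0$, of dimension $\dim U-n$.

Near zero, the corresponding columns are positive on $\mathcal N_k$. Replacing $a_k$ by any of them gives a compatible matrix with the same graph, by Proposition 1.

### C.3 Compatible matrices in part (iii)

Let the observations be independent fair bits. Let every baseline false likelihood be Bernoulli$(1/3)$, and take $E_{\ell j}=\{1\}$. Then

$$d_\ell(\theta_j)=d^0-\tau_{\ell j}/6+O(\tau_{\ell j}^2)$$

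for a constant $d^0>0$. Take $U$ as in C.2, now of dimension $n$. By independence and (1), $S_j(u)=\log\mathbb E\,e^{-u^\top y_{i-1}(\theta_j)}$. Using $\mathbb E\,u^\top y_i=w(u)^\top d$ and $\mathbf 1^\top w(u)=0$, we get

$$S_j(\epsilon u,\epsilon\tau^j)=\epsilon^2\Big(\tfrac16w(u)^\top\tau^j+Q(u)\Big)+O(\epsilon^3).$$

Here $Q(u)$ is half the variance of $u^\top y_i$ at $\tau=0$. It is a positive multiple of $\sum_s\|B^su\|_2^2$, so it is positive definite. The rescaled function $\epsilon^{-2}S_j(\epsilon u,\epsilon\tau^j)$ extends analytically to $\epsilon=0$.

Choose linear coordinates $z_1,\dots,z_n$ on $U$ in which $Q=\|z\|_2^2$. Since $w$ is injective, there is $\bar\tau^j$ with $\frac16w(u)^\top\bar\tau^j=-z_j$ on $U$. At $\epsilon=0$ and $\tau=\bar\tau$, the rescaled equations become

$$\|z\|_2^2-z_j=0,\qquad j=1,\dots,n.$$

They have the nonzero solution $z=\mathbf 1/n$. The Jacobian there is $\frac2n\mathbf 1\mathbf 1^\top-I$, whose eigenvalues lie in $\{1,-1\}$.

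By the implicit function theorem, a nonzero solution persists for small $\epsilon$ and for $\tau$ near $\bar\tau$. Fix a small $\epsilon>0$. On an open set of perturbations $\epsilon\tau$, we obtain a second common zero whose column is positive on $\mathcal N_k$. It gives a compatible matrix with the same graph.

### C.4 The causal influences differ

In both constructions, $A'$ differs from $A$ only in column $k$. By Proposition 1, $d'$ can differ from $d$ only in entry $k$.

We may assume that all $d_\ell(\theta_j)$ are positive. In (iii), this holds for small $\epsilon$. In (ii), it holds for almost every $\tau$, because $d_\ell(\theta_j)$ is nonnegative and strictly convex in $\tau_{\ell j}$.

Suppose that all influences agree for all interventions. The coefficient of $\varphi$ in (6) is positive, by strong connectivity. Sending all $\varphi(\theta)$ to infinity shows that $g(\lambda_\ell)$ agrees in the two models. Sending all but one to infinity then shows that $\widetilde\lambda_\ell(\theta)$ agrees for all $\ell\ne m$, all $\theta$ and all $\varphi$.

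Fix $\theta$. The vectors $f$ and $f'$ in (5) agree outside entry $k$. Choose $\ell\ne k$ with $a_{k\ell}>0$, and choose $m\notin\{k,\ell\}$. The equality $a_\ell^\top f=a_\ell^\top f'$ forces $f_k=f'_k$, so $d_k=d'_k$. It follows that $f=f'$ and $(a_k-a'_k)^\top f=0$ for every $m\ne k$ and every $\varphi$.

By (5), $(I-B^\top)f=\beta d-\chi e_m$ for a scalar $\chi$. With $w=w(a_k-a'_k)$, we obtain

$$\beta\,w^\top d=\chi\,w_m\qquad(m\ne k).$$

If $\delta>0$, then $I-B^\top$ is invertible, so $\chi$ varies with $\varphi$. Hence $w_m=0$ for all $m\ne k$. Since $w$ sums to zero, $w=0$.

If $\delta=0$, multiplying the equation for $f$ by $v^\top$ gives $\chi=\beta v^\top d/v_m$. Put $\eta=w^\top d/v^\top d$. Then $w-\eta v$ vanishes outside entry $k$ and is orthogonal to $d$. Since $d_k>0$, we get $w=\eta v$. Since $w$ sums to zero, $w=0$.

In either case $a_k-a'_k=(I-B)w=0$, a contradiction. ∎

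## Appendix D. Proof of Theorem 2

A candidate for agent $k$ is now a pair $(b',\beta')$, where $\beta'>0$ and $b'$ is supported on a set of size $D$. For each support there are $D+1$ parameters. The residual $(\Lambda_{k,i}-b'^\top\Lambda_{i-1})/\beta'$ equals $\sum_sh_s^\top x_{i-s}$, with

$$h_0=\frac{\beta_k}{\beta'}e_k,\qquad h_s=\frac1{\beta'}\operatorname{diag}(\beta_1,\dots,\beta_K)B^{s-1}(b_k-b')\quad(s\ge1).$$

Its scores are analytic and satisfy (10) with $c=\sum_sh_s$. They vanish for any model that produces the same law of beliefs. By Lemma 3, it suffices to show that a score vanishes identically in $\tau^j$ only when $(b',\beta')=(b_k,\beta_k)$.

Suppose that it does, and fix $\ell$. The entire function $F(t)=\int e^{tz}\nu(dz)$ equals $(1+e^t)^{c_\ell}$ for real $t$. Hence $(1+e^t)F'=c_\ell e^tF$ on $\mathbb C$. Comparing residues of $F'/F$ at a zero of $1+e^t$ shows that $c_\ell$ is the order of vanishing of $F$ there. It is thus a nonnegative integer.

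By uniqueness of Laplace transforms, $\nu$ has support exactly $\{0,1,\dots,c_\ell\}$. So does the law of $Z$.

For any $s\le N$, consider the indicator pattern with a one at lag $s$ and zeros at all other lags up to $N$. It has positive probability. On this event,

$$|Z-[h_s]_\ell|\le\sum_{s'>N}|[h_{s'}]_\ell|.$$

Letting $N\to\infty$ shows that $[h_s]_\ell$ belongs to the support of $Z$.

All entries of all $h_s$ are therefore nonnegative integers. In particular, $b_k-b'\ge0$. Summability gives $B^s(b_k-b')=0$ for large $s$. Since $B$ is nonnegative with positive column sums, this forces $b'=b_k$.

For $\ell=k$, the variable $Z$ now takes exactly two values. Hence $c_k=\beta_k/\beta'=1$. Finally, $\delta_k=1-\mathbf 1^\top b_k$, $a_k=b_k/(1-\delta_k)$, and $d_k$ is the mean residual. ∎

## Appendix E. Proof of Theorem 3

The perturbation changes each LLR by at most $\sigma$, so all LLRs are bounded by $X$. For $u\perp\mathbf 1$, recursion (2) gives

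$$u^\top y_{i-1}=\sum_{s=0}^{i-2}(B^su)^\top x_{i-1-s}+(B^{i-1}u)^\top y_0,\qquad |u^\top y_{i-1}|\le2TX\|u\|_1.\tag{14}$$

**Removing the initial condition.** Extend the observations to $i\le0$ by repeating those at time $1$. Define $\bar x^a_{k,i}$ by the infinite series in (8). Define $\bar S_{k,j}$ as in Algorithm 1, with $\bar x^a$ in place of $x^a$.

We have $\sum_{s\ge M}\rho_s\le T\rho_M$ and $\rho_M\le T/M$. For $i>M$, comparison with (14) therefore gives

$$|\bar x^a_{k,i}-x^a_{k,i}|\le2TX\rho_M\|a-a_k\|_1\le\kappa\|a-a_k\|_1.$$

The logarithm of an average of exponentials is $1$-Lipschitz in the maximum norm. Hence

$$|\bar S_{k,j}(a)-\widehat S_{k,j}(a)|\le\kappa\|a-a_k\|_1,\tag{15}$$

and $\bar S_{k,j}$ is $TX$-Lipschitz in $a$. Moreover, $\bar S_{k,j}$ depends on $\tau$ only through $\tau^j$. It has the form (10), with the time average replacing the expectation.

**One candidate.** Fix $r>0$ and $a\in\mathcal A_D$ with $\|a-a_k\|_1\ge r$. Lemma 1 gives an $\ell$ with $\operatorname{dist}(c_\ell,\mathcal J)\ge\gamma r$. As $\tau_{\ell j}$ ranges over $[-\sigma,\sigma]$,

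$$\frac{e^t}{(1+e^t)^2}\ge e^{-1/2}p_{\ell j}(1-p_{\ell j})\ge\bar p.$$

Conditioning on the other perturbations and applying Lemma 2,

$$\mathbb P\big(|\bar S_{k,j}(a)|\le5\kappa r\big)\le\frac{21}{\sigma}\Big(\frac{5\kappa}{\gamma\bar p^{\,2}}\Big)^{1/4}\le\Big(\frac\kappa{\kappa_0}\Big)^{1/4},$$

because $5\cdot21^4<10^6$. These events are independent over $j$, so

$$\mathbb P\Big(\max_j|\bar S_{k,j}(a)|\le5\kappa r\Big)\le(\kappa/\kappa_0)^{n/4}.\tag{16}$$

**All candidates.** Fix $k$, a set of $D$ agents, and a scale $r=2^m/M\le2$, where $m\ge0$ is an integer. Consider the candidates supported on this set with $r\le\|a-a_k\|_1\le2r$.

They lie in a $D$-dimensional $\ell_1$ ball of radius $2r$. By the usual volume bound, they contain a net of mesh $\kappa r/(TX)$ with at most

$$(1+4TX/\kappa)^D\le(5TX/\kappa)^D$$

points. This net does not depend on $\tau$.

If one of these candidates violates (11), then (15) bounds all its scores $\bar S_{k,j}$ by $4\kappa r$ in absolute value. A nearest net point then satisfies the event in (16).

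There are $K$ agents, at most $K^D$ supports and at most $\log_2(4M)$ scales. The probability of any violation is thus at most

$$K\log_2(4M)\Big(\frac{5KTX}{\kappa}\Big)^D\Big(\frac\kappa{\kappa_0}\Big)^{n/4}=\alpha\,\Xi\,\Big(\frac\kappa{\kappa_0}\Big)^{n/4-D}=\alpha.$$

This proves (11). The true column has objective value $\varepsilon_k$, so the minimizer has objective value at most $\varepsilon_k$. The error bound follows. ∎

## Appendix F. Proofs of the Corollaries

**Corollary 1.** Work on the affine hull of each simplex in $\mathcal A_D$. By the ergodic theorem, almost surely $\widehat S_{k,j}\to S_{k,j}$ on a countable dense set. These functions are finite, convex and differentiable. They and their gradients therefore converge uniformly on compact sets (Rockafellar, 1970, Theorems 10.8 and 25.7). Theorem 1(i) and compactness give $\widehat a_k\to a_k$.

For large $M$, the estimate lies in a simplex that also contains $a_k$. By Lemma 4, the derivative of the scores at $a_k$ is injective along each such simplex. Convergence of the gradients gives a constant $c_0>0$ such that, eventually,

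$$c_0\|\widehat a_k-a_k\|_1\le\max_j|\widehat S_{k,j}(\widehat a_k)-\widehat S_{k,j}(a_k)|\le2\varepsilon_k.\qquad∎$$

**Corollary 2.** Apply Hoeffding's inequality to each agent's own stream and take a union bound. With probability at least $1-\alpha$, every average of $e^{-x_{k,i}(\theta_j)}$ is within $\eta_M/2$ of one, and every average of $x_{k,i}(\theta_j)$ is within $\eta_M$ of $d_k(\theta_j)$. Since $\eta_M\le1$, it follows that $\varepsilon_k\le\eta_M$.

Apply Theorem 3 conditionally on the observations, and put $\epsilon=\eta_M/\kappa\ge1/M$. Using (14), with probability at least $1-2\alpha$,

$$\max_k\|\widehat a_k-a_k\|_1\le\epsilon,\qquad\|\widehat d-d\|_\infty\le2TX\epsilon+\eta_M\le3TX\epsilon.$$

Since $W\epsilon\le1/2$, the matrix $I-(1-\delta)\widehat R^\top$ has an inverse of $\infty$-norm at most $2W$. Subtracting (5) from its estimated version shows that the error in $\widetilde\lambda_{-m}$ is

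$$\big(I-(1-\delta)\widehat R^\top\big)^{-1}\Big(\big[(\widehat A-A)^\top f\big]_{-m}+\beta\widehat R^\top(\widehat d-d)_{-m}\Big).$$

Equation (5) also gives $\|f\|_\infty\le|\varphi|+\beta WX$. The error is therefore at most

$$2W\big(|\varphi|+\beta X(W+3T)\big)\epsilon.$$

For $\delta>0$, the same argument with no agent held fixed bounds the error in $\lambda$. For $\delta=0$, the term $g(\lambda_k)=1$ has no error. Finally, $\|\nabla g\|_1\le1$, and adding the two errors proves the claim. ∎
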